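# A Short Analysis of an Energy-Efficient Controller for Wirelessly-Powered Communication Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a wirelessly-powered communication network, an access point charges the batteries with which the nodes forward their data. Movahednasab *et al.* showed that an online controller for such a network never overdraws a battery and spends within $\mathcal O(1/V)$ of the minimum average energy, with average backlog $\mathcal O(V)$. In this paper, we give a short, self-contained proof of their theorem. As in their analysis, channels and arrivals are i.i.d., per-slot flows are bounded, rates are at most linear in power, and the backlog bound needs slack at every queue. We make data delivery explicit and recover both bounds with a smaller constant, for a stated choice of the threshold used at the destinations. One inequality protects both the queues and the batteries, and no optimal stationary policy is needed. When the dual function has a sharp maximum, the same estimate gives exponential concentration of the backlogs and battery levels.

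## I. Introduction

Radio-frequency energy transfer can keep a network running when its batteries are hard to replace. It also couples the decisions of the network over time, since energy spent by a node now is unavailable later. A controller must therefore keep the data queues stable and the batteries adequately charged, while transmitting as little energy as possible.

Lyapunov optimization [3] is a standard tool for such problems. It is applied to energy-harvesting networks in [4], [5], and to wirelessly-powered sensing and computing in [6], [7]. For multi-hop wirelessly-powered communication networks (WPCNs), Movahednasab *et al.* [1] introduced the energy-efficient controller for WPCN (EECW), following a related controller in [2]. Their main result [1, Theorem 1] bounds its energy consumption and backlog in terms of a parameter $V>0$.

In this work, we reprove that theorem under its assumptions, which are recalled in Section II. The proof is simpler in three ways.

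1. In [1], the queues and the batteries are protected by separate contradiction arguments, one of which uses the exact values of the tuning constants. We show that a transmitting queue exceeds a fixed threshold by at least the data/energy imbalance of its node. Both protections follow at once.
2. We write the energy storage rule as a reflection of the imbalance. The EECW is then an *exact* minimizer of the drift bound, so the underflow terms and the approximate minimization step of [1] disappear.
3. We compare the EECW with an arbitrary feasible policy by summing that policy's queue and battery equations. This removes the relaxed problem, the existence theorem for stationary policies [3, Theorem 4.5], and the passage to zero slack.

Two conventions in [1] need to be made explicit. First, its queue equation has no exception for data that reaches its destination. We allow any set of destinations, and the empty set gives the equations of [1] as printed. Second, the slack in the arrival rates is added at every queue, as in the proof in [1]. We show that the backlog bound can fail if slack is assumed only at the sources.

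Several ingredients are known. The quadratic drift method and the summation of queue equations are standard [3]. Testing a power vector by switching off one link comes from [4] and is also used in [1]. Backlog is counted above a threshold in [2]. The closest precedent for our comparison step is due to Huang and Neely [8], who bound the drift by a dual function and the dual function by the optimal cost. They obtain the second bound through Carathéodory's theorem and strong duality, whereas we prove the required inequality directly. Our concentration argument follows [9], [10]. No result from these works is assumed in the proofs.

Section II describes the model, and Section III presents the controller and the main theorem. Section IV derives the concentration result [1, Theorem 2] as a by-product, and Section V concludes. Numbering and comparisons refer to the arXiv version of [1]; the journal text was not consulted.

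*Notation:* Channel and beamforming vectors are rows. The superscripts $T$, $*$ and $H$ denote transpose, conjugate and conjugate transpose, and $[x]^+=\max\{x,0\}$. We write $\mathbb E_t$ for expectation given the history before slot $t$, and
$$\overline X\triangleq\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E\{X(t)\}.$$
The argument $t$ is dropped when a single slot is under discussion.

## II. System Model

The network has one energy access point (E-AP), $N$ nodes and $S$ data streams. Data link $l$ runs from node $N_h(l)$ to node $N_t(l)$. The links entering and leaving node $n$ form the sets $\mathcal I_n$ and $\mathcal O_n$. The random state $\omega(t)$ consists of the data-link gains $\boldsymbol g(t)$, the energy-link gains $\boldsymbol h_n(t)$ and the arrivals $A_{n,s}(t)\ge0$. It is i.i.d. over slots, and $\lambda_{n,s}=\mathbb E\{A_{n,s}(t)\}$.

**Data and Energy Transmission.** An *action* $a$ consists of:

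- durations $\tau_e,\tau_d\ge0$ with $\tau_e+\tau_d=\tau_f$;
- a unit beamforming vector $\boldsymbol w$ and a power $P_{\rm AP}\in[0,P_{\rm AP}^{\max}]$;
- a power vector $\boldsymbol p\in\Pi$ and rates $R_{l,s}\ge0$ with $\sum_sR_{l,s}\le R_l(\boldsymbol p,\boldsymbol g)$.

Here $\Pi$ is a finite set of nonnegative vectors. Setting $p_l$ to zero keeps $\boldsymbol p$ in $\Pi$ and does not lower the rate of any other link. For some $\delta>0$,
$$0\le R_l(\boldsymbol p,\boldsymbol g)\le\delta p_l.\tag{1}$$
The energies sent by the E-AP, received by node $n$ and spent by node $n$ are
$$E_{\rm AP}=\tau_eP_{\rm AP},\qquad E_n=|\boldsymbol w\boldsymbol h_n^T|^2E_{\rm AP},\qquad \phi_n^{\rm out}=\tau_d\sum_{l\in\mathcal O_n}p_l.\tag{2}$$

**Wireless Nodes.** Let $\mathcal D$ be the set of pairs $(n,s)$ at which stream $s$ leaves the network, and let $\mathcal Q\ne\emptyset$ be the set of all other pairs. The data flows are
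$$\mu_{n,s}^{\rm in}=A_{n,s}+\tau_d\sum_{l\in\mathcal I_n}R_{l,s},\qquad \mu_{n,s}^{\rm out}=\tau_d\sum_{l\in\mathcal O_n}R_{l,s}.\tag{3}$$
From finite nonnegative initial values, the backlogs and battery levels evolve as
$$U_{n,s}(t+1)=[U_{n,s}(t)-\mu_{n,s}^{\rm out}(t)]^++\mu_{n,s}^{\rm in}(t),\qquad (n,s)\in\mathcal Q,\tag{4}$$
$$B_n(t+1)=B_n(t)-\phi_n^{\rm out}(t)+\phi_n^{\rm in}(t),\tag{5}$$
where the stored energy $\phi_n^{\rm in}$ is chosen in $[0,E_n]$. On $\mathcal D$, the value $U_{n,s}$ never changes and is not counted as backlog. The case $\mathcal D=\emptyset$ is the model printed in [1], although positive arrival rates can be supported only if $\mathcal D\neq\emptyset$.

We put $x_{n,s}=\mu_{n,s}^{\rm in}-\mu_{n,s}^{\rm out}$ on $\mathcal Q$ and $x_{n,s}=0$ on $\mathcal D$. We assume that $\mu_{n,s}^{\rm in},\mu_{n,s}^{\rm out}\le\mu$ and $E_n,\phi_n^{\rm out}\le\phi$. The positive constants $\mu$ and $\phi$ are called $\mu_{\max}$ and $\phi_{\max}$ in [1].

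**Network Controller.** Let $U_{\rm tot}=\sum_{\mathcal Q}U_{n,s}$. A policy is *feasible* if
$$\phi_n^{\rm out}(t)\le B_n(t)\quad\text{for all }n,t,\tag{6}$$
$$\overline{U_{\rm tot}}<\infty.\tag{7}$$
For arrival rates $\boldsymbol\lambda=(\lambda_{n,s})_{\mathcal Q}$, let $E^{\rm opt}(\boldsymbol\lambda)$ be the infimum of $\overline{E_{\rm AP}}$ over feasible policies. The capacity region $\Lambda$ is the set of rates for which a feasible policy exists.

## III. The Control Policy

Fix $V>0$ and $\alpha>1$. As in [1], set $\mathcal C=2\delta/(1-1/\alpha)$ and $U_0=\max\{\phi(\mathcal C+\alpha\delta),\mu\}$, and define the imbalance
$$Z_n=\sum_sU_{n,s}-\mathcal CB_n.\tag{8}$$
Note that $\mathcal C\ge2\delta$. Fix a threshold $\theta\in[\mathcal C\phi,U_0]$, and define the *prices* $\boldsymbol\gamma(t)=(\boldsymbol\eta(t),\boldsymbol\beta(t))$ by
$$\eta_{n,s}=U_{n,s}-\theta+Z_n\quad\text{on }\mathcal Q,\qquad \beta_n=\mathcal CZ_n.\tag{9}$$
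Delivered data changes neither a queue nor the imbalance of its receiver, so we set $\eta_{n,s}=0$ on $\mathcal D$. The EECW operates as follows, with ties broken by any fixed measurable rule.

**Initialization:** $U_{n,s}(0)=U_0$ and $B_n(0)=0$ for all $n,s$.

**Data routing:** Let $W_{l,s}=\eta_{N_h(l),s}-\eta_{N_t(l),s}$. Link $l$ gives its whole rate to a stream $s_l$ that maximizes $W_{l,s}$. Put $W_l=[W_{l,s_l}]^+$.

**Data link scheduling:** The vector $\boldsymbol p$ attains
$$F_d^\star=\min_{\boldsymbol p\in\Pi}\sum_l\big[\beta_{N_h(l)}p_l-W_lR_l(\boldsymbol p,\boldsymbol g)\big].\tag{10}$$

**Energy link scheduling:** The vector $\boldsymbol w^H$ is a principal eigenvector of $\boldsymbol H=\sum_n\beta_n\boldsymbol h_n^T\boldsymbol h_n^*$. The power $P_{\rm AP}$ is $P_{\rm AP}^{\max}$ if $V<\boldsymbol w\boldsymbol H\boldsymbol w^H$, and zero otherwise. Put $F_e^\star=P_{\rm AP}(V-\boldsymbol w\boldsymbol H\boldsymbol w^H)$.

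**Time sharing:** If $F_e^\star\le F_d^\star$, then $\tau_e=\tau_f$. Otherwise $\tau_d=\tau_f$.

**Energy storage:**
$$\phi_n^{\rm in}=\min\{E_n,(Z_n-\mu)/\mathcal C\}.\tag{11}$$

### A. Discussion on the Control Policy

Between two pairs in $\mathcal Q$, the threshold cancels and $W_{l,s}$ is the weight in [1, Eq. (19)]. Thus $\theta$ enters only through the destinations, where it sets how much of the initial dummy data may drain away. The choice $\theta=U_0$ retains all of it. If $\mathcal D=\emptyset$, every $\theta$ gives exactly the policy printed in [1].

### B. Performance Analysis of the Control Policy

Lemma 1 shows that the policy never runs out of data or energy. Lemma 2 bounds its drift by a dual function, and Lemma 3 bounds that function by the optimal energy.

**Lemma 1.** Under the EECW, the following hold in every slot.

1. $U_{n,s}\ge\theta$, $Z_n\ge\mu$ and $B_n\ge0$. In particular, $\boldsymbol\gamma(t)\ge0$.
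2. If $p_l>0$, $n=N_h(l)$ and $s=s_l$, then $W_{l,s}\ge2Z_n$ and
$$U_{n,s}\ge\theta+Z_n.\tag{12}$$
3. The battery constraint (6) holds. Moreover, $y_n\triangleq\sum_sx_{n,s}+\mathcal C\phi_n^{\rm out}\ge0$, and
$$U_{n,s}(t+1)=U_{n,s}+x_{n,s},\qquad Z_n(t+1)=\max\{Z_n-\mathcal CE_n,\mu\}+y_n.\tag{13}$$

*Proof.* See Appendix A.

For any fixed $\boldsymbol\gamma=(\boldsymbol\eta,\boldsymbol\beta)\ge0$, define the Lagrangian and the dual function by
$$F(\boldsymbol\gamma,a,\omega)=VE_{\rm AP}+\sum_{\mathcal Q}\eta_{n,s}x_{n,s}+\sum_n\beta_n(\phi_n^{\rm out}-E_n),\qquad G(\boldsymbol\gamma)=\mathbb E\big\{\min_aF(\boldsymbol\gamma,a,\omega)\big\}.\tag{14}$$
We use the Lyapunov function of [1], shifted by the threshold:
$$L(t)=\frac12\sum_{\mathcal Q}(U_{n,s}(t)-\theta)^2+\frac12\sum_nZ_n(t)^2.$$
Let $\mathcal B_0=N(S\mu+\mathcal C\phi)^2+NS\mu^2$, as in [1], and let $\mathcal B=\frac12[\mathcal B_0+N(\mu^2+\mathcal C^2\phi^2)]$. Expanding the square gives
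$$\mathcal B+NS\mu\,\mathcal C\phi\le\mathcal B_0.\tag{15}$$

**Lemma 2.** Under the EECW,
$$\mathbb E_t\{L(t+1)-L(t)+VE_{\rm AP}(t)\}\le\mathcal B+G(\boldsymbol\gamma(t)).\tag{16}$$

*Proof.* See Appendix B.

**Lemma 3.** Let $\boldsymbol\epsilon=(\epsilon_{n,s})_{\mathcal Q}\ge0$ and $\boldsymbol\lambda+\boldsymbol\epsilon\in\Lambda$. For every $\boldsymbol\gamma\ge0$,
$$G(\boldsymbol\gamma)+\sum_{\mathcal Q}\epsilon_{n,s}\eta_{n,s}\le VE^{\rm opt}(\boldsymbol\lambda+\boldsymbol\epsilon).\tag{17}$$

*Proof.* See Appendix C.

**Theorem 1.** In the model of Section II, let $V>0$, $\alpha>1$ and $\theta\in[\mathcal C\phi,U_0]$. The EECW satisfies the battery constraint (6) and the following bounds.

1. If $\boldsymbol\lambda\in\Lambda$, then
$$\overline{E_{\rm AP}}\le E^{\rm opt}(\boldsymbol\lambda)+\frac{\mathcal B}{V}.\tag{18}$$
2. If $\boldsymbol\lambda+\boldsymbol\epsilon\in\Lambda$, where $\epsilon_{n,s}=\epsilon>0$ for all $(n,s)\in\mathcal Q$, then the queues are stable and
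$$\overline{U_{\rm tot}}\le|\mathcal Q|\theta+\frac{VE^{\rm opt}(\boldsymbol\lambda+\boldsymbol\epsilon)+\mathcal B}{\epsilon}.\tag{19}$$
In particular, for $\theta=\mathcal C\phi$,
$$\overline{U_{\rm tot}}\le\frac{VE^{\rm opt}(\boldsymbol\lambda+\boldsymbol\epsilon)+\mathcal B_0}{\epsilon}.\tag{20}$$

*Proof.* See Appendix D.

The constant in [1, Theorem 1] is $\mathcal B_2=\mathcal B_0+\mathcal C\phi(\mathcal C\phi+\mu)$, and $\mathcal B<\mathcal B_0<\mathcal B_2$. Hence (18) and (20), with $\epsilon=\epsilon_{\max}$, give that theorem.

Neither qualification in part 2 can simply be dropped. If $\theta=U_0$, every queue holds at least $U_0$ units. As $\alpha\to\infty$, this level diverges while $\mathcal B_2$ stays bounded, so the dummy data must be counted separately, as in (19). If slack is available only at the sources, part 1 is unaffected, but the bound on the total backlog can fail (Appendix F).

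## IV. Time Evolution of Backlogs and Battery Levels

Lemmas 1 and 2 also yield the concentration theorem of [1]. Suppose that some $\boldsymbol\gamma^\star=(\boldsymbol\eta^\star,\boldsymbol\beta^\star)\ge0$ and $\mathcal K>0$ satisfy
$$G(\boldsymbol\gamma^\star)-G(\boldsymbol\gamma)\ge\mathcal K\|\boldsymbol\gamma-\boldsymbol\gamma^\star\|\quad\text{for all }\boldsymbol\gamma\ge0.\tag{21}$$
Since $G$ is positively homogeneous in $(V,\boldsymbol\gamma)$, the same $\mathcal K$ then serves for every $V$. Put $\zeta_n^\star=\beta_n^\star/\mathcal C$. Let $\nu_{n,s}^\star=\eta_{n,s}^\star-\zeta_n^\star$ on $\mathcal Q$ and $\nu_{n,s}^\star=0$ on $\mathcal D$, and let $b_n^\star=(\sum_s\nu_{n,s}^\star-\zeta_n^\star)/\mathcal C$.

**Theorem 2.** If (21) holds, there are constants $c,\rho>0$, independent of $V$, such that under the EECW, for every $m\ge0$,
$$\limsup_{t\to\infty}\Pr\{\exists(n,s):|U_{n,s}(t)-\nu_{n,s}^\star|>U_0+m\}\le ce^{-\rho m},$$
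$$\limsup_{t\to\infty}\Pr\{\exists n:\mathcal C|B_n(t)-b_n^\star|>(S+1)U_0+m\}\le ce^{-\rho m/(S+1)}.$$

*Proof.* See Appendix E.

Averaging over time gives the bounds in [1, Theorem 2].

## V. Conclusion

We gave an elementary proof of the energy and backlog guarantees of the EECW, with the delivery rule and the slack condition stated explicitly. Inequality (12) settles the battery constraint and rules out queue underflow. The performance bounds then follow by squaring the recursions (13) and summing the balance equations of an arbitrary feasible policy.

## Appendix A: Proof of Lemma 1

Part 1 holds at $t=0$, since $U_0\ge\theta$ and $Z_n(0)=SU_0\ge\mu$. Assume that it holds in slot $t$.

Let $p_l>0$, $n=N_h(l)$ and $s=s_l$. Switching off link $l$ removes its term from (10) and increases no other term. By minimality, that term is nonpositive, so (1) gives $\mathcal CZ_np_l\le W_lR_l\le\delta W_lp_l$. Since $\mathcal C\ge2\delta$ and all prices are nonnegative,
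$$0<2Z_n\le W_l=W_{l,s}\le\eta_{n,s}.$$
Thus $(n,s)\in\mathcal Q$, and (9) gives (12). This proves part 2.

Inequality (12) has two consequences:
$$U_{n,s}-\mu\ge\theta,\qquad \mathcal CB_n\ge U_{n,s}-Z_n\ge\theta\ge\mathcal C\phi.$$
By the first, a queue that sends data stays at or above $\theta$, and the truncation in (4) is inactive. By the second, a node that spends energy holds at least $\phi$. Hence (6) holds. As $\phi_n^{\rm in}\ge0$ by (11), we also have $B_n(t+1)\ge0$.

Finally, (11) says that $Z_n-\mathcal C\phi_n^{\rm in}=\max\{Z_n-\mathcal CE_n,\mu\}$, which gives (13). By (1), $\sum_s\mu_{n,s}^{\rm out}\le\delta\phi_n^{\rm out}$, so $y_n\ge0$ and $Z_n(t+1)\ge\mu$. This proves part 3 in slot $t$ and part 1 in slot $t+1$. ∎

## Appendix B: Proof of Lemma 2

The maximum in (13) is at most $Z_n$, and its square is at most $(Z_n-\mathcal CE_n)^2+\mu^2$. Also $0\le y_n\le S\mu+\mathcal C\phi$ and $|x_{n,s}|\le\mu$. Squaring (13) therefore gives
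$$\begin{aligned}
Z_n(t+1)^2&\le Z_n^2+2Z_n(y_n-\mathcal CE_n)+\mathcal C^2\phi^2+\mu^2+(S\mu+\mathcal C\phi)^2,\\
(U_{n,s}(t+1)-\theta)^2&\le(U_{n,s}-\theta)^2+2(U_{n,s}-\theta)x_{n,s}+\mu^2.
\end{aligned}$$
Summing and using (9), we obtain
$$L(t+1)-L(t)+VE_{\rm AP}(t)\le\mathcal B+F(\boldsymbol\gamma(t),a(t),\omega(t)).\tag{22}$$

It remains to check that the EECW action $a(t)$ minimizes $F$. By (2) and (3), every action satisfies
$$F=\sum_{\mathcal Q}\eta_{n,s}A_{n,s}+\tau_d\sum_l\Big[\beta_{N_h(l)}p_l-\sum_sW_{l,s}R_{l,s}\Big]+\tau_eP_{\rm AP}(V-\boldsymbol w\boldsymbol H\boldsymbol w^H).$$
The coefficient of $\tau_d$ is at least $F_d^\star$, because $\sum_sW_{l,s}R_{l,s}\le W_lR_l$. The EECW attains this value, since $W_{l,s_l}=W_l$ on powered links by Lemma 1 and the other links have zero rate. The coefficient of $\tau_e$ has minimum $F_e^\star$, because a principal eigenvector maximizes the quadratic form. The EECW gives the whole slot to the smaller coefficient, so it minimizes $F$.

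Since $\omega(t)$ is independent of the past, applying $\mathbb E_t$ to (22) gives (16). ∎

## Appendix C: Proof of Lemma 3

Arrivals enter $F$ only through the term $\sum_{\mathcal Q}\eta_{n,s}A_{n,s}$. The left side of (17) is therefore the dual function for the rates $\boldsymbol\lambda+\boldsymbol\epsilon$, and it suffices to treat $\boldsymbol\epsilon=0$.

Fix $\boldsymbol\gamma\ge0$ and run any feasible policy. Summing (4) and (5), and using $B_n(T)\ge0$, gives
$$\sum_{t<T}x_{n,s}(t)\le U_{n,s}(T),\qquad \sum_{t<T}\big(\phi_n^{\rm out}(t)-E_n(t)\big)\le B_n(0).$$
In every slot, $G(\boldsymbol\gamma)\le\mathbb E\{F(\boldsymbol\gamma,a(t),\omega(t))\}$ by (14). Hence
$$TG(\boldsymbol\gamma)\le V\sum_{t<T}\mathbb E\{E_{\rm AP}(t)\}+\sum_{\mathcal Q}\eta_{n,s}\mathbb E\{U_{n,s}(T)\}+\sum_n\beta_nB_n(0).$$
By (7), $\mathbb E\{U_{\rm tot}(T)\}$ is bounded along some sequence $T\to\infty$. Dividing by $T$ along that sequence gives $G(\boldsymbol\gamma)\le V\overline{E_{\rm AP}}$. Now take the infimum over feasible policies. ∎

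## Appendix D: Proof of Theorem 1

Lemma 1 gives (6) and $\boldsymbol\gamma(t)\ge0$. Insert (17) into (16), take expectations and sum over $t<T$. Since $L(T)\ge0$,
$$\frac1T\sum_{t<T}\mathbb E\Big\{VE_{\rm AP}(t)+\sum_{\mathcal Q}\epsilon_{n,s}\eta_{n,s}(t)\Big\}\le VE^{\rm opt}(\boldsymbol\lambda+\boldsymbol\epsilon)+\mathcal B+\frac{L(0)}T.$$
Taking $\boldsymbol\epsilon=0$ gives (18). Taking $\epsilon_{n,s}=\epsilon$ gives (19), because $E_{\rm AP}\ge0$ and $\eta_{n,s}\ge U_{n,s}-\theta$.

A queue sends at most $\mu$ units per slot, so $\boldsymbol\lambda+\boldsymbol\epsilon\in\Lambda$ forces $\epsilon\le\mu$. For $\theta=\mathcal C\phi$ we thus have $\epsilon|\mathcal Q|\theta\le NS\mu\,\mathcal C\phi$, and (20) follows from (15) and (19). ∎

## Appendix E: Proof of Theorem 2

Let $\boldsymbol q(t)=((U_{n,s}(t)-\theta)_{\mathcal Q},(Z_n(t))_n)$, $\boldsymbol q^\star=((\nu_{n,s}^\star)_{\mathcal Q},(\zeta_n^\star)_n)$ and $d(t)=\|\boldsymbol q(t)-\boldsymbol q^\star\|$. The invertible linear map in (9) sends $\boldsymbol q(t)$ to $\boldsymbol\gamma(t)$ and $\boldsymbol q^\star$ to $\boldsymbol\gamma^\star$. So (21) gives $G(\boldsymbol\gamma^\star)-G(\boldsymbol\gamma(t))\ge\kappa d(t)$, with $\kappa>0$ independent of $V$.

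By (13), $Z_n(t+1)-Z_n(t)\ge y_n-\mathcal CE_n$. Since $\zeta_n^\star\ge0$, it follows that
$$VE_{\rm AP}(t)+\langle\boldsymbol q^\star,\boldsymbol q(t+1)-\boldsymbol q(t)\rangle\ge F(\boldsymbol\gamma^\star,a(t),\omega(t)).$$
The conditional mean of the right side is at least $G(\boldsymbol\gamma^\star)$. Subtracting from (16) gives
$$\tfrac12\mathbb E_t\{d(t+1)^2-d(t)^2\}\le\mathcal B-\kappa d(t).$$

Put $\Delta=d(t+1)-d(t)$. Since $2d(t)\Delta\le d(t+1)^2-d(t)^2$, we have $\mathbb E_t\{\Delta\}\le-\kappa/2$ whenever $d(t)\ge d_0\triangleq2\mathcal B/\kappa$. Also $|\Delta|\le\Gamma\triangleq\sqrt{\mathcal B_0}$ by (13).

Choose $\rho=\min\{1/\Gamma,\kappa/(4\Gamma^2)\}$ and $r=e^{-\rho\kappa/4}$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ gives $\mathbb E_t\{e^{\rho\Delta}\}\le r$ whenever $d(t)\ge d_0$. Therefore
$$\mathbb E\{e^{\rho d(t+1)}\}\le r\,\mathbb E\{e^{\rho d(t)}\}+e^{\rho(d_0+\Gamma)}.$$
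Iterating and applying Markov's inequality yields $\limsup_t\Pr\{d(t)>m\}\le ce^{-\rho m}$, where $c=e^{\rho(d_0+\Gamma)}/(1-r)$. Both claims follow, because
$$|U_{n,s}(t)-\nu_{n,s}^\star|\le U_0+d(t),\qquad \mathcal C|B_n(t)-b_n^\star|\le SU_0+(S+1)d(t).\qquad∎$$

## Appendix F: Slack at the Sources Alone Is Insufficient

This example is not used in the proofs above. Consider one stream on the path $N\to N-1\to\dots\to1$, with source $N$ and destination $1$. Take $\Pi=\{0,1\}^{N-1}$, $R_l=p_l$, scalar energy gains $h_n=1$, and $\tau_f=P_{\rm AP}^{\max}=\delta=\mu=\phi=1$.

Constant source arrivals of size $1/2$ are feasible with average energy $1/2$: split every slot equally, always charge at full power, and use all links from the second slot onward. Thus constant arrivals of size $1/4$ have source slack $1/4$. For fixed $V$ and $\alpha$, the bound (20) with this slack would be $\mathcal O(N)$, even with $\mathcal B_2$ in place of $\mathcal B_0$.

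Run the EECW with these arrivals, so that its trajectory is deterministic. If some link sends data only finitely often, the average backlog is infinite. Otherwise, let $k\ge3$. By Lemma 1, node $k$ sends only when $U_k\ge U_{k-1}+Z_k+Z_{k-1}\ge U_{k-1}+2$. It sends at most one unit, and its backlog does not decrease between transmissions. Hence
$$\liminf_{t\to\infty}U_k(t)\ge\liminf_{t\to\infty}U_{k-1}(t)+1.$$
It follows that $\overline{U_{\rm tot}}\ge(N-1)(N-2)/2$, which exceeds the $\mathcal O(N)$ bound for large $N$. ∎

## References

[1] M. Movahednasab, B. Makki, N. Omidvar, M. R. Pakravan, T. Svensson, and M. Zorzi, "An energy-efficient controller for wirelessly-powered communication networks," arXiv:1905.05958, 2019. Journal version: *IEEE Trans. Commun.*, vol. 68, no. 8, pp. 4986–5002, 2020.

[2] M. Movahednasab, N. Omidvar, M. R. Pakravan, and T. Svensson, "Joint data routing and power scheduling for wireless powered communication networks," in *Proc. IEEE ICC*, 2019. arXiv:1811.10135.

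[3] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[4] L. Huang and M. J. Neely, "Utility optimal scheduling in energy harvesting networks," arXiv:1012.1945, 2010.

[5] X. Wang, T. Ma, R. Zhang, and X. Zhou, "Stochastic online control for energy-harvesting wireless networks with battery imperfections," arXiv:1605.08513, 2016.

[6] K. W. Choi, P. A. Rosyady, L. Ginting, A. A. Aziz, D. Setiawan, and D. I. Kim, "Theory and experiment for wireless-powered sensor networks: How to keep sensors alive," arXiv:1702.05290, 2017.

[7] X. He, C. You, Y. Yang, Z. Chen, Y. Shen, T. Q. S. Quek, and Y. Gao, "Energy-efficient online scheduling for wireless powered mobile edge computing networks," arXiv:2603.07984, 2026.

[8] L. Huang and M. J. Neely, "Max-Weight achieves the exact $[O(1/V),O(V)]$ utility-delay tradeoff under Markov dynamics," arXiv:1008.0200, 2010.

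[9] L. Huang and M. J. Neely, "Delay reduction via Lagrange multipliers in stochastic network optimization," arXiv:0904.3795, 2009.

[10] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Adv. Appl. Probab.*, vol. 14, no. 3, pp. 502–525, 1982.
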